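# The Memory Spectrum of LISM: Exact Forgetting Rates via a Matrix Variational Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

LISM adds an input-dependent rank-one term to the transition matrix of a state space model (SSM) in order to lengthen its memory. Its existing stability analysis aligns this term with one eigenvector, so that all transitions commute and only one forgetting rate changes. In this work, we remove the alignment and ask what happens to all $N$ rates, that is, to the whole Lyapunov spectrum. For Gaussian inputs and tied projections, which need not commute with the state matrix, we determine the distribution of the rates as $N\to\infty$ through an explicit maximization over matrices $0\preceq P\preceq I$. Neither rotational invariance nor independence of the matrix entries is required. We solve the maximization in closed form for Mamba's initialization. The formula also shows that the interaction has a cost. If a stable model has a positive interaction of strength at least $s$ in every direction, then at most a fraction $2\beta/s^2+o(1)$ of its directions have lifetime $N/\beta$ or more. For scalar inputs, we prove an interlacing theorem that holds for every input sequence: at most one direction can outlive the slowest mode of the original SSM.

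## 1 Introduction

A recurrent model stores its history in a state with $N$ coordinates. How much it remembers after a long delay depends on how many independent directions of that state survive. In a linear SSM with a diagonal transition matrix, each eigenvalue gives one forgetting rate, and stability makes every direction decay exponentially [2, 3, 4].

Ma, Najarian, Baghdasaryan and Astsatryan [1] proposed LISM to weaken this restriction. It perturbs the transition by a rank-one matrix that is quadratic in the input and may push an eigenvalue above 1. Their stability analysis takes scalar Gaussian inputs and aligns the perturbation with an eigenvector of the state matrix. They suggest flexible projections as a future extension.

With flexible projections, the transitions no longer commute, and their eigenvalues no longer give the forgetting rates. The rates are Lyapunov exponents of a random matrix product. Such exponents are usually computable only when the factors are rotation invariant or have a similarly special structure. A state matrix with several time scales destroys that invariance.

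We therefore ask how the interaction changes the entire spectrum of forgetting rates, and how many long-lived directions it leaves. Theorem 1 determines the spectrum for wide models with tied projections. Theorem 2 bounds the number of long-lived directions in a stable model. Theorem 3 treats scalar inputs at any width, and Theorem 4 gives a closed form for Mamba's initialization.

## 2 Preliminaries

### 2.1 LISM

For inputs $x_t\in\mathbb R^d$ and states $h_t\in\mathbb R^N$, the update of [1] is
$$
h_t=T_th_{t-1}+\bar B_tx_t,\qquad T_t=\bar A+\tilde Bx_tx_t^\top W^\top, \tag{1}
$$
where $\tilde B,W\in\mathbb R^{N\times d}$. As in the stability analysis of [1], the matrix $\bar A$ is fixed. We call the projections *tied* if $\tilde B=\gamma W$ for a scalar $\gamma$. The aligned model of [1] is the tied model in which $d=1$ and $W$ is an eigenvector of $\bar A$. Negative $\gamma$ gives a delta-rule update [5].

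### 2.2 Memory spectrum

The memory function of [1] factors as
$$
\mathcal M(t+n,t)=\frac{\partial h_{t+n}}{\partial x_t}=T_{t+n}\cdots T_{t+1}\,\frac{\partial h_t}{\partial x_t}.
$$
Put $S_n=T_n\cdots T_1$, with singular values $\sigma_1(S_n)\ge\dots\ge\sigma_N(S_n)$. For independent standard Gaussian inputs, the limits
$$
\chi_i=\lim_{n\to\infty}\frac1n\log\sigma_i(S_n)
$$
exist almost surely and are deterministic, by [6] applied to exterior powers. We call $(\chi_i)$ the *memory spectrum*. When $\partial h_t/\partial x_t$ has rank $N$, these are also the exponential rates of the singular values of $\mathcal M$. A direction with $\chi_i<0$ has *lifetime* $1/|\chi_i|$. The model is *stable* if $\chi_1<0$.

We write $\tau(X)=\frac1N\operatorname{tr}X$ and $r_+=\max(r,0)$. Matrix norms are operator norms, and $\preceq$ is the positive semidefinite order on real symmetric matrices.

### 2.3 Two classical tools

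**Small values of polynomials** [7]. There is an absolute constant $C$ such that every nonzero polynomial $f\ge0$ of degree at most 4 in a standard Gaussian vector, of any dimension, satisfies
$$
\mathbb P(f\le\delta\,\mathbb Ef)\le C\delta^{1/4}\qquad(\delta>0). \tag{2}
$$

**Oscillatory matrices** [8, Chapter II]. A square matrix is *oscillatory* if all its minors are nonnegative and some power has all minors positive. A positive definite tridiagonal matrix with positive entries next to the diagonal is oscillatory. Products of oscillatory matrices are oscillatory. An oscillatory matrix has distinct positive eigenvalues, and each eigenvector has a nonzero first coordinate.

## 3 Related Work

Two lines of work are relevant: memory in SSMs and Lyapunov spectra of large matrices.

### 3.1 Memorization in SSM

Exponential memory decay for stable linear recurrences and their stacks is established in [3, 4]. In aligned LISM, the only exponent that changes becomes $\mathbb E\log|\lambda+\gamma x^2|$, where $\lambda$ is the perturbed eigenvalue. This quantity also governs the stationarity of GARCH(1,1) [9]. For vector inputs, mean-square stability of the delta rule is classical in adaptive filtering [10]. That calculation bounds $\chi_1$ from above but does not determine the rest of the spectrum.

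### 3.2 Lyapunov spectra of large matrices

The closest exact result is Newman's [11] for rotation-invariant factors. His method applies to (1) when $\bar A$ is scalar and the interaction is isotropic. Further results cover independent entries [12], free operators [13], complex Gaussian factors with one-sided invariance [14], and finite Gaussian products [15]. For small random perturbations of a fixed diagonal matrix, De Moor, Dorsch and Schulz-Baldes [16] obtain bounds on sums of exponents. Rastegar [17] treats rank-one perturbations built on a fixed vector. To our knowledge, the limiting spectrum of (1) was not known even for a nonscalar $\bar A$ with an isotropic interaction.

Our proofs borrow several ideas. Moment growth rates of matrix products are standard in statistical physics [18]. The trial operator in our lower bound is a Bardeen–Cooper–Schrieffer state [19], and our functional resembles their pairing energy. Our upper bound uses a penalized maximization in the manner of Ekeland [20]. We combine a second-moment estimate with martingale concentration, as Frieze did for random graphs [21]. Total positivity for time-varying systems is surveyed in [22].

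## 4 Determining the Memory Spectrum of LISM

### 4.1 Memory spectrum for vector inputs

We call (1) *$K$-balanced* if the inputs are independent $\mathcal N(0,I_d)$ vectors and
$$
\bar A=e^{D/N},\qquad \tilde B\tilde B^\top=WW^\top=\frac\Sigma N,\qquad \tilde BW^\top=\frac GN, \tag{3}
$$
where $D$ and $G$ are symmetric and $\|D\|,\|\Sigma\|\le K$. It follows that $\|G\|\le K$. The three matrices need not commute, and $\Sigma$ may be singular.

Tied projections take this form after replacing $(\tilde B,W)$ by $(|\gamma|^{-1/2}\tilde B,|\gamma|^{1/2}W)$, which leaves $T_t$ unchanged. In that case $G=\operatorname{sign}(\gamma)\Sigma$. Under (3), each input may change one direction by an amount of order one. The interaction then acts on the whole state over about $N$ steps, which is also the time scale of $\bar A$.

For $0\preceq P\preceq I$, define
$$
\mathcal E(P)=\tau(DP)+\frac12\log\Big[\big(1+\tau(GP)\big)^2+\tau\big(\Sigma\sqrt{P(I-P)}\big)^2\Big] \tag{4}
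$$
and
$$
\Psi(\mu)=\max_{0\preceq P\preceq I}\big\{\mathcal E(P)-\mu\,\tau(P)\big\}.
$$
Taking $P=0$ shows that $\Psi\ge0$. Throughout, $o(1)$ tends to zero as $N\to\infty$ with $K$ fixed, uniformly over $K$-balanced models, the input dimension $d$ and the lag $n$.

We study all singular values at once through $Z_n=\det(I+S_n^\top S_n)$. Its first two moments have matching growth rates.

**Lemma 1.** *For a $K$-balanced model and $N$ large enough in terms of $K$,*
$$
\mathbb EZ_n\ge e^{n(2\Psi(0)-o(1))},\qquad \mathbb EZ_n^2\le16^N e^{n(4\Psi(0)+o(1))}.
$$

Its logarithm also concentrates, with constants that do not depend on the dimension.

**Lemma 2.** *There are absolute constants $c\in(0,1)$ and $C$ such that*
$$
\mathbb E\exp\big(q(\log Z_n-\mathbb E\log Z_n)\big)\le e^{Cq^2n}\qquad(|q|\le c).
$$

Together the lemmas give the main result.

**Theorem 1.** *For a $K$-balanced model, uniformly in $|\mu|\le K$,*
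$$
\frac1N\sum_{i=1}^N(N\chi_i-\mu)_+=\Psi(\mu)+o(1). \tag{5}
$$
*Moreover, for every $n\ge N$ and an absolute constant $C$,*
$$
\mathbb E\left|\frac1N\sum_{i=1}^N\Big(\frac Nn\log\sigma_i(S_n)-\mu\Big)_+-\Psi(\mu)\right|\le o(1)+C\sqrt{N/n}. \tag{6}
$$

The proofs are in Appendices A–C. Since $K$ may be enlarged, (5) holds for every fixed $\mu$. By (6), the same spectrum is already visible at all lags $n\gg N$.

The right derivative of the left side of (5) is minus the fraction of exponents above $\mu/N$. Derivatives of convergent convex functions converge wherever the limit is differentiable. Hence, for a continuous nonincreasing function $\chi$ on $(0,1)$,
$$
\Psi(\mu)\to\int_0^1(\chi(u)-\mu)_+\,du\ \text{ for all }\mu
\quad\Longrightarrow\quad
N\chi_{\lceil uN\rceil}\to\chi(u)\ \text{ for }0<u<1. \tag{7}
$$

### 4.2 Stability and the number of long-lived directions

A stable diagonal SSM can give all $N$ directions an arbitrarily long lifetime. A positive interaction acting on the whole state makes this impossible, however $D$ is tuned.

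**Theorem 2.** *Fix $s,\beta>0$. If a $K$-balanced model has $G\succeq0$, $\Sigma\succeq sI$ and $\chi_1\le0$, then*
$$
\frac1N\#\{i:\chi_i\ge-\beta/N\}\le\frac{2\beta}{s^2}+o(1).
$$

The proof is in Appendix D. Section 5.1 shows that the linear dependence on $\beta$ is sharp and that the condition $G\succeq0$ cannot be dropped.

### 4.3 Memory spectrum for scalar inputs

A scalar input with an interaction of order one lies outside the scaling (3). Here a deterministic statement holds at every width. Let $\bar A$ be symmetric with eigenvalues $\lambda_1>\dots>\lambda_N>0$. Let $\tilde BW^\top=\gamma vv^\top$, where $\gamma\ge0$ and the unit vector $v$ is orthogonal to no eigenvector of $\bar A$.

**Theorem 3.** *There is a constant $C=C(\bar A,v)$ such that, for every $\gamma\ge0$, every real input sequence and every $n$,*
$$
\sigma_i(S_n)\ge C^{-1}\lambda_i^n\quad(1\le i\le N),\qquad \sigma_i(S_n)\le C\lambda_{i-1}^n\quad(2\le i\le N).
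$$

The proof is in Appendix E. Although $S_n-\bar A^n$ can have full rank, each rate moves by at most one position in the original spectrum. In particular, $S_n$ is within $C\lambda_1^n$ of a rank-one matrix. Whatever LISM retains beyond the slowest time scale of $\bar A$ is therefore carried by a single direction.

## 5 Examples

We evaluate Theorem 1 for the isotropic interaction $G=\gamma I$, $\Sigma=|\gamma|I$, with $\gamma\neq0$.

### 5.1 Scalar state matrix

Let $D=aI$ and $c_\gamma=2\gamma+\gamma^2$. By concavity of $\sqrt{p(1-p)}$, the best $P$ with $\tau(P)=u$ is $uI$, and $\mathcal E(uI)=au+\frac12\log(1+c_\gamma u)$. Thus (7) gives
$$
N\chi_{\lceil uN\rceil}\to a+\frac{c_\gamma}{2(1+c_\gamma u)}.
$$
This is the case accessible to Newman's method [11].

Since $\mathbb E[T_t^\top T_t]=(1+(2a+c_\gamma)/N+O(N^{-2}))I$, the model is stable for large $N$ when $a<-c_\gamma/2$. Let $\gamma>0$ and let $a$ increase to this threshold. The limiting fraction of exponents above $-\beta/N$ then tends to a value of at least $\min(1,2\beta/c_\gamma^2)$. For small $\beta$, Theorem 2 is therefore sharp up to the factor $(2+\gamma)^2$.

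For $\gamma=-2$, the limiting spectrum is the single point $a$, which may be any negative number. So Theorem 2 fails without its sign condition.

### 5.2 Mamba's initialization

Mamba's real initialization [2] has equally spaced decay rates. We take
$$
D=\operatorname{diag}(a-Li/N)_{i=1}^N,\qquad L>0,
$$
which corresponds to the step size $L/N^2$ and a common shift $a$.

**Theorem 4.** *For $0<u<1$, let $\xi>0$ be the unique solution of*
$$
\frac\xi L=\Big(u+\frac1\gamma\Big)^2+u(1-u)\frac{\xi^2}{\sinh^2\xi}. \tag{8}
$$
*Then $N\chi_{\lceil uN\rceil}$ converges to*
$$
\chi(u)=a-\frac L2+L\Big(\frac12-u\Big)\coth\xi+\frac L\xi\Big(u+\frac1\gamma\Big). \tag{9}
$$
*The top exponent converges to the edge of this spectrum:*
$$
N\chi_1\to\chi(0+)=a+\gamma+\frac{L}{e^{2L/\gamma^2}-1}.
$$

The proof is in Appendix F. For positive parameters, the stability condition of [1] says that the mean transition $\mathbb ET_t$ is a contraction. Without alignment, that condition is no longer sufficient. Take $L=\gamma=1$ and $a=-1.1$. Then $\|\mathbb ET_t\|<1$ for large $N$, but $\chi(0+)>0.05$, so a positive fraction of all directions grows exponentially.

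## 6 Conclusion

We determined the memory spectrum of wide balanced LISM with no commutation assumption, and we computed it explicitly for equally spaced decay rates. The results identify two limits of flexible projections. With a scalar input, the interaction extends at most one direction beyond the existing time scales. When a positive interaction acts on every direction, stability forces the long-lived directions to be few.

Theorem 1 assumes independent Gaussian inputs, a fixed step size and the symmetry in (3), and we have not given a rate for its $o(1)$ term. General untied projections and input-dependent step sizes remain open. The experiments in [1] use the aligned model, so our results concern its proposed extension and do not contradict those experiments.

## Appendix A. Proof of Lemma 1

Write $\Psi=\Psi(0)$ and $T=\bar A+yz^\top$, where $y=\tilde Bx$ and $z=Wx$. For $F\succ0$, put $\kappa(F)=\max(\|F\|,\|F^{-1}\|)\ge1$.

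### A.1 One step

Let $M$ be a deterministic $N\times k$ matrix, and let $\Theta\succeq0$ satisfy $M^\top M+\Theta\succ0$. Define
$$
\varphi(F)=\log\det(M^\top FM+\Theta),\qquad R=M(M^\top FM+\Theta)^{-1}M^\top.
$$
Then $0\preceq R\preceq F^{-1}$. Along any smooth curve of matrices $F\succ0$,
$$
\dot\varphi=\operatorname{tr}(R\dot F),\qquad \dot R=-R\dot FR. \tag{10}
$$
Set
$$
H(F,R)=e^{2\tau(DRF)}\Big[\big(1+\tau(GRF)\big)^2+\tau(\Sigma R)\,\tau\big(\Sigma(F-FRF)\big)\Big].
$$

**Lemma 3.** *If $\kappa(F)\le\kappa_0$, the ratio*
$$
Q=\frac{\det(M^\top T^\top FTM+\Theta)}{\det(M^\top FM+\Theta)}
$$
*satisfies $\|Q-H(F,R)\|_{L^2}\le C(K,\kappa_0)N^{-1/2}$, uniformly in $k$, $M$ and $\Theta$.*

*Proof.* Put $F_1=\bar AF\bar A$, and let $R_1$ be the corresponding matrix $R$. In operator norm, $F_1=F+(DF+FD)/N+O(N^{-2})$. Applying (10) along the segment from $F$ to $F_1$ gives
$$
\varphi(F_1)-\varphi(F)=2\tau(DRF)+O(1/N),\qquad \|R_1-R\|=O(1/N).
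$$
With $w=\bar AFy$, we have
$$
T^\top FT=F_1+\begin{pmatrix}z&w\end{pmatrix}\begin{pmatrix}y^\top Fy&1\\1&0\end{pmatrix}\begin{pmatrix}z&w\end{pmatrix}^{\!\top}.
$$
The determinant formula for a rank-two update yields
$$
Q=e^{\varphi(F_1)-\varphi(F)}\Big[(1+z^\top R_1w)^2+(z^\top R_1z)\,(y^\top Fy-w^\top R_1w)\Big].
$$
Up to $O(1/N)$, the three quadratic forms in the bracket have means $\tau(GRF)$, $\tau(\Sigma R)$ and $\tau(\Sigma(F-FRF))$. Each equals $x^\top Yx$ for a matrix $Y$ of rank at most $N$ and norm $O(1/N)$. A centered Gaussian quadratic form has $L^4$ norm at most $C\|Y\|_{\mathrm{HS}}$, which here is $O(N^{-1/2})$. Hölder's inequality completes the proof. ∎

The link with (4) is as follows. Put
$$
R_F=F(I+F^2)^{-1},\qquad P_F=F^2(I+F^2)^{-1}.
$$
Then $R_FF=P_F$ and $R_F=F-FR_FF=\sqrt{P_F(I-P_F)}$. Therefore
$$
H(F,R_F)=e^{2\mathcal E(P_F)}. \tag{11}
$$

### A.2 The first moment

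Let $\widehat T$ denote the action of $T$ on the full exterior algebra of $\mathbb R^N$. This construction respects products and transposes, and $\operatorname{tr}\widehat T=\det(I+T)$. On symmetric operators $X$ on the exterior algebra, define
$$
\mathcal L(X)=\mathbb E\big[\widehat T^\top X\widehat T\big].
$$
By (3), the Gaussian pairs $(y,z)$ and $(z,y)$ have the same law, so $T$ and $T^\top$ do too. Hence $\mathcal L$ is self-adjoint for the inner product $\operatorname{tr}(XY)$.

Let $\rho$ be its largest eigenvalue. Testing with $X=\widehat F$ gives
$$
\rho\ge\frac{\mathbb E\det(I+FT^\top FT)}{\det(I+F^2)}.
$$
The right side is $\mathbb EQ$ for $M=F^{1/2}$ and $\Theta=I$, and in this case $R=R_F$.

Let $P^*$ maximize $\mathcal E$ and fix $\delta\in(0,\frac12)$. Choose $F$ so that $P_F=\delta I+(1-2\delta)P^*$. Then $\kappa(F)\le\delta^{-1/2}$, and the traces in (4) differ from their values at $P^*$ by at most $K\sqrt\delta$. Lemma 3 and (11) give
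$$
\rho\ge e^{2\Psi}-C(K)\sqrt\delta-C(K,\delta)N^{-1/2}.
$$
Since $\delta$ is arbitrary and $\Psi\ge0$, we obtain $\rho\ge e^{2\Psi-o(1)}$.

Take an eigenvector $X$ for $\rho$ with operator norm 1. Then $-I\preceq X\preceq I$. Since $\mathcal L$ preserves order,
$$
\rho^n=\|\mathcal L^nX\|\le\|\mathcal L^nI\|\le\operatorname{tr}\mathcal L^nI=\mathbb EZ_n.
$$
This proves the first bound.

### A.3 The second moment

We construct a function $V(M)$, comparable to $\det(M^\top M)^2$, whose mean grows by at most about $e^{4\Psi}$ per step. It is a weighted sum over finitely many matrices $F$. The weights force every significant term to satisfy (11) approximately, as an upper bound.

**A bounded objective.** Take $\Theta=0$ and $M$ of full column rank. Define
$$
\Phi(F)=\frac1N\Big[\log\det(M^\top FM)-\log\det(M^\top M)-\frac12\log\det(I+F^2)\Big].
$$
The ratio $\det(M^\top FM)/\det(M^\top M)$ is at most the product of the $k$ largest eigenvalues of $F$. That product is at most $\det(I+F^2)^{1/2}$. Together with (10), this gives
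$$
\Phi\le0,\qquad \Phi(I)=-\tfrac12\log2>-1,\qquad \dot\Phi=\tau\big((R-R_F)\dot F\big). \tag{12}
$$

**A finite family of matrices.** Consider six *moves* of duration $t\ge0$:
$$
F\mapsto e^{\pm tD}Fe^{\pm tD},\qquad F\mapsto e^{\pm tG}Fe^{\pm tG},\qquad F\mapsto F+t\Sigma,\qquad F\mapsto(F^{-1}+t\Sigma)^{-1}.
$$
Their initial velocities are $\pm(DF+FD)$, $\pm(GF+FG)$, $\Sigma$ and $-F\Sigma F$. Each move preserves positive definiteness and multiplies $\kappa(F)$ by at most $e^{2Kt}$.

Fix $\epsilon\in(0,1)$. Any sequence of moves that starts at $I$ and has total duration at most $2/\epsilon$ stays in the set $\kappa(F)\le\kappa_0:=e^{4K/\epsilon}$. By (10) and (12), along these moves we have $|\ddot\Phi|\le C_1$, where $C_1$ depends only on $K$ and $\epsilon$. Choose $\eta\in(0,1]$ such that $C_1\eta\le2\epsilon$ and $\ell=2/(\epsilon\eta)$ is an integer.

Let $\Omega$ be the set of words of length at most $\ell$ in the six moves, including the empty word. For $\omega\in\Omega$, let $F_\omega$ be the result of applying its moves to $I$, each for duration $\eta$. The matrices $F_\omega$ do not depend on $M$, and $|\Omega|$ depends only on $K$ and $\epsilon$.

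**Nearly maximal words.** Give $\omega$ the score
$$
e_\omega=\Phi(F_\omega)-\epsilon\eta|\omega|.
$$
Call $\omega$ *good* if its score is within $\epsilon\eta$ of the maximum score. By (12), the maximum exceeds $-1$, while words of length $\ell$ have score at most $-2$. A good word is therefore shorter than $\ell$, and any move can be appended to it within $\Omega$.

Appending a move to a good word raises the score by at most $\epsilon\eta$, so it raises $\Phi$ by at most $2\epsilon\eta$. By Taylor's formula, the initial derivative of $\Phi$ along each move is at most $2\epsilon+C_1\eta/2\le3\epsilon$. At $F=F_\omega$, these six inequalities say
$$
|2\tau(D(R-R_F)F)|\le3\epsilon,\qquad |2\tau(G(R-R_F)F)|\le3\epsilon,
$$
$$
\tau(\Sigma R)\le\tau(\Sigma R_F)+3\epsilon,\qquad \tau(\Sigma(F-FRF))\le\tau(\Sigma(F-FR_FF))+3\epsilon.
$$
The left sides in the second line are nonnegative, because $0\preceq R\preceq F^{-1}$. The four traces in $H(F,R_F)$ are bounded by $K$ in absolute value, regardless of $\kappa_0$. Hence, by (11), every good word satisfies
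$$
H(F_\omega,R)\le e^{2\Psi}+C(K)\epsilon. \tag{13}
$$

**The function $V$.** Define
$$
V(M)=\sum_{\omega\in\Omega}\frac{e^{-2N\epsilon\eta|\omega|}}{\det(I+F_\omega^2)}\det(M^\top F_\omega M)^2.
$$
This vanishes if $M$ is rank deficient. Otherwise it equals $\det(M^\top M)^2\sum_\omega e^{2Ne_\omega}$. By (12),
$$
2^{-N}\det(M^\top M)^2\le V(M)\le|\Omega|\det(M^\top M)^2. \tag{14}
$$

Passing from $V(M)$ to $\mathbb EV(TM)$ multiplies the term of $\omega$ by $\mathbb EQ^2$, evaluated at $F=F_\omega$. For good words, Lemma 3 and (13) bound this factor. For the other words, Lemma 3 bounds it by a constant $C_2(K,\epsilon)$, and each such term is at most $e^{-2N\epsilon\eta}V(M)$. Thus
$$
\mathbb EV(TM)\le\Big[\big(e^{2\Psi}+C(K)\epsilon+C(K,\epsilon)N^{-1/2}\big)^2+C_2|\Omega|e^{-2N\epsilon\eta}\Big]V(M).
$$
For $N\ge N_0(K,\epsilon)$, the bracket is at most $e^{4\Psi+C'(K)\epsilon}$, and $|\Omega|\le2^N$. Iterating and using (14), we find that every $M$ with orthonormal columns satisfies
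$$
\mathbb E\det(M^\top S_n^\top S_nM)^2\le4^Ne^{n(4\Psi+C'(K)\epsilon)}.
$$

Finally, $Z_n$ is the sum of the $2^N$ principal minors of $S_n^\top S_n$. Each minor obeys the last bound, including the empty minor 1. The Cauchy–Schwarz inequality gives $\mathbb EZ_n^2\le16^Ne^{n(4\Psi+C'(K)\epsilon)}$. Since $\epsilon$ is arbitrary, the lemma follows. ∎

## Appendix B. Proof of Lemma 2

Every minor of $\bar A+yz^\top$ is affine in the entries of $yz^\top$, so it has degree at most 2 in $x$. Therefore
$$
Z_n=\|\widehat T_n\cdots\widehat T_1\|_{\mathrm{HS}}^2\ge1
$$
is a polynomial of degree at most 4 in each $x_t$ separately.

Let $\mathbb E_t$ and $\mathbb P_t$ integrate over $x_t$ with all other inputs fixed. By (2) and Markov's inequality,
$$
\mathbb P_t\big(|\log Z_n-\log\mathbb E_tZ_n|>r\big)\le Ce^{-r/4}.
$$
So $U_t=\log Z_n-\mathbb E_t\log Z_n$ is centered under $\mathbb E_t$ and has an exponential tail with absolute constants. Expanding the exponential gives $\mathbb E_te^{qU_t}\le e^{Cq^2}$ for $|q|\le c$.

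By independence, the Doob martingale of $\log Z_n$ has increments $\mathbb E[U_t\mid x_1,\dots,x_t]$. By Jensen's inequality, each increment satisfies the same exponential moment bound conditionally on $x_1,\dots,x_{t-1}$. Applying these $n$ bounds in turn proves the lemma. ∎

## Appendix C. Proof of Theorem 1

First take $\mu=0$. The function $\Lambda(q)=\frac1n\log\mathbb EZ_n^q$ is convex. By Lemma 1,
$$
\Lambda(1)\ge2\Psi-\delta,\qquad\Lambda(2)\le4\Psi+\delta,\qquad\text{where }\delta=o(1)+3N/n.
$$
For large $N$ we may assume $0<\delta\le4$. For $0<q<1$, convexity gives
$$
\Lambda(q)\ge(2-q)\Lambda(1)-(1-q)\Lambda(2)\ge2q\Psi-3\delta.
$$
Lemma 2 gives $\Lambda(q)\le\frac qn\mathbb E\log Z_n+Cq^2$ for $q\le c$. Choose $q=c\sqrt\delta/2$. Using Jensen's inequality for the upper bound, we obtain
$$
2\Psi-C'\sqrt\delta\le\frac1n\mathbb E\log Z_n\le\frac{\Lambda(2)}2\le2\Psi+\frac\delta2.
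$$
Lemma 2 with $q=\pm c/\sqrt n$ also gives $\mathbb E|\log Z_n-\mathbb E\log Z_n|\le C''\sqrt n$. Moreover,
$$
0\le\log Z_n-2\sum_i(\log\sigma_i(S_n))_+\le N\log2.
$$
These three estimates prove (6) at $\mu=0$.

For $|\mu|\le K$, apply this case to $e^{-\mu/N}T_t$. For large $N$, that model is $2K$-balanced, with parameters $(D-\mu I,\ e^{-\mu/N}G,\ e^{-\mu/N}\Sigma)$. Its function $e^{2\mathcal E}$ differs from the original $e^{2(\mathcal E(P)-\mu\tau(P))}$ by $O(1/N)$, uniformly in $P$. Both maxima are at least 1, so their logarithms differ by $O(1/N)$. This proves (6) in general. Letting $n\to\infty$ and applying Fatou's lemma gives (5). ∎

## Appendix D. Proof of Theorem 2

For $0\preceq X\preceq I$, set
$$
\mathcal Q(X)=\tau\big((D+G)X^2\big)+\tfrac12\tau(\Sigma X)^2.
$$
Expanding (4) for small $u>0$ gives $\mathcal E(uX^2)=u\mathcal Q(X)+O(u^2)$, with a constant depending only on $K$. Since $\chi_1\le0$, Theorem 1 gives $\Psi(0)=o(1)$. Thus $\mathcal Q(X)\le o(1)/u+O(u)$. Letting $u\to0$ slowly shows that $\mathcal Q(X)\le o(1)$, uniformly in $X$.

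Now take any $0\preceq P\preceq I$. Put $X=\sqrt{P(I-P)}$, $m=\tau(GP)\ge0$ and $r=\tau(\Sigma X)$. Then
$$
\tfrac12\log\big((1+m)^2+r^2\big)\le\log(1+m)+\frac{r^2}{2(1+m)^2}\le m+\frac{r^2}2.
$$
Because $P^2+X^2=P$, it follows that
$$
\mathcal E(P)\le\mathcal Q(P)+\mathcal Q(X)-\tfrac12\tau(\Sigma P)^2\le o(1)-\tfrac12s^2\tau(P)^2.
$$
Hence
$$
\Psi(-2\beta)\le\max_{u\ge0}\big(2\beta u-\tfrac12s^2u^2\big)+o(1)=\frac{2\beta^2}{s^2}+o(1).
$$
Each exponent $\chi_i\ge-\beta/N$ contributes at least $\beta/N$ to the left side of (5) at $\mu=-2\beta$. Dividing by $\beta$ proves the theorem. ∎

## Appendix E. Proof of Theorem 3

Orthonormalize $v,\bar Av,\dots,\bar A^{N-1}v$. In this basis $v=e_1$, and $\bar A$ is a positive definite tridiagonal matrix $J$ with positive entries next to the diagonal. For $g\in[0,\infty)^n$, put
$$
\Pi(g)=(J+g_ne_1e_1^\top)\cdots(J+g_1e_1e_1^\top).
$$
Taking $g_t=\gamma x_t^2$ gives $S_n$. Every factor is oscillatory, so $\Pi(g)$ has simple eigenvalues $\nu_1(g)>\dots>\nu_N(g)>0$, which depend continuously on $g$.

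**Eigenvalues.** Fix $i$. Let $w_0$ be the eigenvector for $\nu_i(g)$ with first coordinate 1, which is also continuous in $g$. Define $w_t=(J+g_te_1e_1^\top)w_{t-1}$.

Each $w_t$ is an eigenvector of a cyclic rearrangement of the product. That rearrangement is oscillatory, so $e_1^\top w_t$ never vanishes. At $g=0$ it equals $\lambda_i^t>0$. By connectedness, $e_1^\top w_t>0$ for all $g$ and $t$.

Let $u_j$ be the eigenvector of $J$ for $\lambda_j$ with first coordinate 1. Then
$$
u_j^\top w_t=\lambda_ju_j^\top w_{t-1}+g_t\,e_1^\top w_{t-1}.
$$
Since $w_n=\nu_i(g)w_0$, we obtain, for $g\ne0$,
$$
\big(\nu_i(g)-\lambda_j^n\big)\,u_j^\top w_0=\sum_{t=1}^n\lambda_j^{n-t}g_t\,e_1^\top w_{t-1}>0.
$$
Thus $\nu_i(g)$ never equals any $\lambda_j^n$ on the connected set $[0,\infty)^n\setminus\{0\}$. At $g=(1,\dots,1)$, ordinary interlacing for the symmetric matrix $J+e_1e_1^\top$ gives
$$
\lambda_i^n\le\nu_i(g)\le\lambda_{i-1}^n,\qquad\text{with }\lambda_0=\infty. \tag{15}
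$$
By continuity, (15) holds for every $g\in[0,\infty)^n$.

**Singular values.** Choose $m$ so that all minors of $J^m$ are positive. The $k$-th exterior power $\wedge^kJ^m$ has positive entries, and $\wedge^kS_n$ has nonnegative entries. Therefore
$$
\operatorname{tr}\wedge^k(J^mS_n)\ge c\,\|\wedge^kS_n\|,\qquad\|\wedge^k(J^mS_n)\|\le C\,\|\wedge^kS_n\|,
$$
where $c,C>0$ depend only on $J$. The spectral radius of a matrix lies between its trace divided by its dimension and its norm. So the product of the $k$ largest eigenvalues of $J^mS_n$ is within a constant factor of $\|\wedge^kS_n\|=\sigma_1(S_n)\cdots\sigma_k(S_n)$.

Dividing the estimates for $k=i$ and $k=i-1$ shows that $\sigma_i(S_n)$ is within a constant factor of the $i$-th eigenvalue of $J^mS_n$. Apply (15) to this product of length $n+m$, whose last $m$ gains are zero. ∎

## Appendix F. Proof of Theorem 4

**Reduction to functions.** The logarithm in (4) now depends only on the eigenvalues of $P$. By von Neumann's trace inequality, we may take $P$ diagonal. Let $\langle\cdot\rangle$ denote the average over $b\in[-L/2,L/2]$. Up to an error $L/N$, $\Psi(\mu)$ is the supremum over measurable $p(b)\in[0,1]$ of
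$$
\Big(a-\frac L2-\mu\Big)u+\langle bp\rangle+\frac12\log\big[(1+\gamma u)^2+\gamma^2r^2\big],\qquad u=\langle p\rangle,\quad r=\big\langle\sqrt{p(1-p)}\big\rangle.
$$
Indeed, diagonal matrices correspond to step functions on $N$ equal cells. Averaging a general $p$ over these cells preserves $u$ and does not decrease $r$.

**Optimization at fixed $u$ and $r$.** Fix $u\in(0,1)$ and put $v=u(1-u)$, so that $0\le r\le\sqrt v$. For $\xi>0$, define
$$
\tanh\zeta=2u-1,\qquad\delta=\frac{L\sqrt v}{\sinh\xi},\qquad b_0=-\delta\sinh\zeta\cosh\xi.
$$
The substitution $b=b_0+\delta\sinh\vartheta$ maps $[\zeta-\xi,\zeta+\xi]$ onto $[-L/2,L/2]$. The function $p_\xi=(1+\tanh\vartheta)/2$ maximizes $(b-b_0)p+\delta\sqrt{p(1-p)}$ pointwise. It therefore maximizes $\langle bp\rangle$ among functions with the same values of $u$ and $r$. Integration gives
$$
\langle p_\xi\rangle=u,\qquad r=\sqrt v\,\frac\xi{\sinh\xi},\qquad\langle bp_\xi\rangle=\frac{Lv}2\Big(\coth\xi-\frac\xi{\sinh^2\xi}\Big).
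$$
These functions cover every $r\in(0,\sqrt v)$. The limit $\xi\to0$ gives $p\equiv u$, the only function with $r=\sqrt v$. The limit $\xi\to\infty$ gives the optimal indicator function for $r=0$.

**Optimization over $\xi$.** Put $\psi(\xi)=\xi^2/\sinh^2\xi$ and $\Gamma=(1+\gamma u)^2+\gamma^2v\psi(\xi)$. We have shown that $\Psi(\mu)\to\sup_u\{f(u)-\mu u\}$, where $f(u)=\max_{\xi\in[0,\infty]}\mathcal F(u,\xi)$ and
$$
\mathcal F=\Big(a-\frac L2\Big)u+\frac{Lv}2\Big(\coth\xi-\frac\xi{\sinh^2\xi}\Big)+\frac12\log\Gamma.
$$
Here $e^f$ is continuous on $[0,1]$ and $f(0)=0$. Differentiation gives
$$
\partial_\xi\mathcal F=v\,\frac{\xi\coth\xi-1}{\sinh^2\xi}\Big(L-\frac{\gamma^2\xi}\Gamma\Big).
$$
Since $\psi$ decreases, $\xi/\Gamma$ increases from $0$ to $\infty$. The unique maximizer therefore satisfies $\gamma^2\xi=L\Gamma$, which is (8). It is smooth in $u$, so $f'=\partial_u\mathcal F$. Substituting $\Gamma=\gamma^2\xi/L$ shows that $f'$ is the function $\chi$ in (9).

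**Monotonicity.** Differentiating (8) in $u$ gives
$$
\xi'\,\big(1/L-v\psi'(\xi)\big)=2(u+1/\gamma)+(1-2u)\psi(\xi).
$$
Differentiating (9) and using this identity, we find
$$
\frac{\chi'(u)}L=-\Big(\coth\xi-\frac1\xi\Big)-\frac{(\xi')^2}{2\xi^2}\Big(\frac1L-v\psi'(\xi)\Big)<0.
$$
Thus $\sup_u\{f(u)-\mu u\}=\int_0^1(\chi(u)-\mu)_+\,du$, and (7) proves the first assertion.

**The top exponent.** As $u\to0$ we have $\xi\to L/\gamma^2$, which gives the stated value of $\chi(0+)$. Since $\chi_1\ge\chi_{\lceil uN\rceil}$, we get $\liminf N\chi_1\ge\chi(0+)$.

For the converse we use the classical mean-square argument, as in [10]. Fix $\theta>\chi(0+)$ and put $F=((\theta-\gamma)I-D)^{-1}$. Then $F\succ0$, $\kappa(F)$ is bounded, and
$$
\tau(F)\to\frac1L\log\Big(1+\frac L{\theta-a-\gamma}\Big)<\frac2{\gamma^2}.
$$
The Gaussian fourth-moment formula gives, for large $N$,
$$
\mathbb E[T^\top FT]=\Big(1+\frac{2\theta}N\Big)F+\frac{\gamma^2\tau(F)-2}N\,I+O(N^{-2})\preceq\Big(1+\frac{2\theta}N\Big)F.
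$$
Iteration, Markov's inequality and the Borel–Cantelli lemma give $N\chi_1\le\theta$. Letting $\theta$ decrease to $\chi(0+)$ completes the proof. ∎
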